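\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the necessary conditions for the invariant measure of a random walk to be an infinite sum of geometric terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study irreducible, non-singular, homogeneous random walks in the quarter-plane whose invariant measure is an infinite sum of geometric terms. The parameters of the terms lie in $(0,1)$, and the sum converges absolutely over the whole state space. Chen, Boucherie and Goseling gave four necessary conditions for this. Every term satisfies the interior balance equations, the terms form finitely many infinite pairwise-coupled sets, there are no interior transitions to the north, northeast or east, and some coefficient is negative. We give a short, self-contained proof, in which one convexity inequality replaces the analysis of the branch points and singularities of an algebraic curve. The proof does not need their separation hypothesis. It also shows that there is exactly one pairwise-coupled set and that infinitely many coefficients are negative.
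\end{abstract}

\section{Introduction}\label{sec:intro}

A natural generalization of a product-form invariant measure on $\mathbb N_0^2$ is a series
\begin{equation}\label{eq:m}
m(i,j)=\sum_{(\rho,\sigma)\in\Gamma}\alpha(\rho,\sigma)\rho^i\sigma^j,
\qquad \Gamma\subset(0,1)^2,\quad|\Gamma|=\infty,
\end{equation}
with non-zero real coefficients. Chen, Boucherie and Goseling~\cite{CBG13} asked what such a representation implies for a homogeneous nearest-neighbour random walk. The purpose of this paper is to give a simpler proof of their answer.

Suppose that the walk is irreducible and non-singular, that $m$ is its invariant measure, and that \eqref{eq:m} is absolutely summable over all terms and all states. We prove the following.
\begin{enumerate}
\item Every term of \eqref{eq:m} is by itself a solution of the interior balance equations (Theorem~\ref{thm:curve}).
\item $\Gamma$ is a single infinite pairwise-coupled set (Theorem~\ref{thm:coupled}).
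\item Interior transitions to the north, northeast and east have probability zero, and the origin is the only accumulation point of $\Gamma$ (Theorem~\ref{thm:walk}).
\item Infinitely many coefficients are negative (Theorem~\ref{thm:sign}).
\end{enumerate}
These statements contain Theorems 14, 19, 20 and 21 of~\cite{CBG13}. There the second conclusion allows finitely many pairwise-coupled sets, the fourth gives one negative coefficient, and $\Gamma$ is subject to an additional separation hypothesis.

The proof in~\cite{CBG13} locates the branch points of the curve defined by the interior balance equations, using~\cite{FIM}. It then classifies the singular points of the curve, follows $\Gamma$ through a partition of the curve into arcs, counts intersections with two boundary curves, and computes limits of ratios of coefficients. None of these steps is needed here. The geometry comes from the inequality $e^{-u}\ge1-u$, and the negative coefficients come from the value of one polynomial at the origin. No result from the papers cited is used in our proofs.

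Several ideas are taken from earlier work. The use of uniqueness of moments, and the boundary relations \eqref{eq:lines} that it yields, are from~\cite{CBG13}. Splitting the measure over pairwise-coupled sets and appealing to uniqueness of the invariant measure is the argument of \cite[Theorem~4]{CBG15} for finite $\Gamma$; it is applied to finite subsets of $\Gamma$ in~\cite{CBG13}. Convexity of the curve in logarithmic coordinates is classical, and it is one of the ingredients of~\cite{CBG13}, where it is quoted from~\cite{LM,Miy}. Our contribution is to show that it suffices for the whole geometric part. There is a later journal version~\cite{CBG20} of~\cite{CBG13}, which we have not consulted. As we recall it, it bounds the number of pairwise-coupled sets by six. Our comparisons refer to~\cite{CBG13}.

Series of geometric terms are constructed by the compensation approach of Adan, Wessels and Zijm~\cite{AWZ}, where the absence of the three transitions already appears as a requirement of the method. Hoang, Raschel and Tarrago~\cite{HRT} carry out this construction on a convex level curve to obtain harmonic functions. Dieker and Moriarty~\cite{DM} treat finite sums of exponentials for reflected Brownian motion.

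Section~\ref{sec:model} describes the model and Section~\ref{sec:curve} contains the geometric argument. The four conditions are proved in Section~\ref{sec:constraints}. Section~\ref{sec:examples}, which is not needed for the proof, gives examples and an extension to series that converge only away from the origin. Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

We use the model of~\cite{CBG13}. The state space is $S=\mathbb N_0^2$, and $s,t$ always range over $\{-1,0,1\}$. The transition matrix $P$ is as follows.
\begin{itemize}
\item From $(i,j)$ with $i,j>0$ the walk makes the step $(s,t)$ with probability $p_{s,t}$.
\item From $(i,0)$ with $i>0$ it makes the step $(s,1)$ with probability $p_{s,1}$ and the step $(s,0)$ with probability $h_s$.
\item From $(0,j)$ with $j>0$ it makes the step $(1,t)$ with probability $p_{1,t}$ and the step $(0,t)$ with probability $v_t$.
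\item From the origin it moves to $(1,0)$, $(0,1)$, $(1,1)$ with probabilities $h_1$, $v_1$, $p_{1,1}$, and otherwise it stays.
\end{itemize}
For $\nu:S\to\mathbb R$ put $L\nu=\nu P-\nu$. We call $\nu$ \emph{balanced} at a state $k$ if $L\nu(k)=0$. For a geometric term $g(i,j)=\rho^i\sigma^j$ and all $i,j\ge0$,
\begin{equation}\label{eq:L}
\begin{aligned}
Lg(i+1,j+1)&=Q(\rho,\sigma)\rho^i\sigma^j, & Q(x,y)&=\textstyle\sum_{s,t}p_{s,t}x^{1-s}y^{1-t}-xy,\\
Lg(i+1,0)&=H(\rho,\sigma)\rho^i, & H(x,y)&=\textstyle\sum_s(h_s+p_{s,-1}y)x^{1-s}-x,\\
Lg(0,j+1)&=V(\rho,\sigma)\sigma^j, & V(x,y)&=\textstyle\sum_t(v_t+p_{-1,t}x)y^{1-t}-y.
\end{aligned}
\end{equation}
The walk is \emph{non-singular} if the polynomial $Q$ is irreducible and has degree~$1$ in neither variable. We write $U=(0,1)^2$.

\begin{definition}
Two distinct points of the plane are \emph{coupled} if they have a coordinate in common. The \emph{classes} of a set are the connected components of the graph that joins its coupled points. A set with one class is \emph{pairwise-coupled}.
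\end{definition}

In the terminology of~\cite{CBG13}, the classes form the maximal uncoupled partition, so the two definitions of a pairwise-coupled set agree.

\medskip
\noindent\emph{Assumptions:}
\begin{enumerate}
\item The walk is irreducible and non-singular.
\item The set $\Gamma\subset U$ is infinite, the coefficients $\alpha(\rho,\sigma)$ are real and non-zero, and
\begin{equation}\label{eq:abs}
\sum_{(\rho,\sigma)\in\Gamma}\frac{|\alpha(\rho,\sigma)|}{(1-\rho)(1-\sigma)}<\infty.
\end{equation}
\item The function $m$ given by \eqref{eq:m} is balanced at every state other than the origin.
\end{enumerate}
All three hold in the setting of~\cite{CBG13}. Condition \eqref{eq:abs} says that $\sum_{i,j}\sum_\Gamma|\alpha|\rho^i\sigma^j<\infty$.

We need only two consequences of non-singularity:
\begin{itemize}
\item[(N1)] $\sum_tp_{1,t}>0$ and $\sum_sp_{s,1}>0$;
\item[(N2)] the steps $(s,t)$ with $p_{s,t}>0$ do not all lie on one line through $(0,0)$.
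\end{itemize}
Indeed, if (N1) failed, then $x$ or $y$ would divide $Q$. Given (N1), a line as in (N2) would be $s=t$ or $s=-t$, and then $xy-1$ or $x-y$ would divide $Q$.

\section{The algebraic curve $Q$}\label{sec:curve}

This section uses only (N1) and (N2). Let $Q^+=\{z\in(0,\infty)^2:Q(z)=0\}$, and note that $(1,1)\in Q^+$. For $z=(x,y)\in Q^+$ the numbers $p_{s,t}x^{-s}y^{-t}$ sum to one. We denote the mean of this step distribution by
\[
D(z)=(D_1(z),D_2(z))=\sum_{s,t}p_{s,t}x^{-s}y^{-t}\,(s,t).
\]

\begin{lemma}\label{lem:drift}
For distinct points $z=(x,y)$ and $z'=(x',y')$ of $Q^+$,
\begin{equation}\label{eq:drift}
D_1(z)\log(x'/x)+D_2(z)\log(y'/y)>0.
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\log(x'/x)$ and $b=\log(y'/y)$. By (N2), $sa+tb\ne0$ for some step with $p_{s,t}>0$. Since $e^{-u}>1-u$ for $u\ne0$,
\[
1=\sum_{s,t}p_{s,t}x^{-s}y^{-t}e^{-(sa+tb)}>1-aD_1(z)-bD_2(z).\qedhere
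\]
\end{proof}

In particular, if $z,z'\in Q^+$ differ only in coordinate $k$, then
\begin{equation}\label{eq:sign}
D_k(z)\text{ is positive if $z'>z$ in that coordinate, and negative otherwise.}
\end{equation}
Hence a horizontal or vertical line contains at most two points of $Q^+$: at the middle one of three, $D_k$ would have both signs.

\begin{definition}
A \emph{staircase} is an infinite sequence $z_0,z_1,\dots$ of distinct points of $Q^+\cap U$ in which consecutive points are coupled.
\end{definition}

\begin{lemma}\label{lem:stair}
Every infinite pairwise-coupled set $C\subset Q^+\cap U$ can be enumerated as a staircase that decreases to $(0,0)$. If such a set exists, then $p_{1,0}=p_{1,1}=p_{0,1}=0$.
\end{lemma}

\begin{proof}
Consider first any staircase $z_n=(x_n,y_n)$. Its moves are alternately horizontal and vertical, since no three points lie on such a line.

\emph{An increasing move is never followed by a decreasing one.} Otherwise, at the point $z_n$ between the two moves, \eqref{eq:sign} would give $D_1(z_n)<0$ and $D_2(z_n)<0$. This contradicts \eqref{eq:drift} with $z'=(1,1)$, because $z_n\in U$. So the staircase is eventually monotone, and it converges to some $z\in[0,1]^2$.

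\emph{The limit lies on an axis.} Otherwise $z\in Q^+$ and $D$ is continuous at $z$. By \eqref{eq:sign}, $D_1$ has opposite signs at the two ends of every horizontal move, and $D_2$ at the two ends of every vertical move. Hence $D(z)=0$, which contradicts \eqref{eq:drift} with $z'=z_n\ne z$.

\emph{The limit is the origin.} By symmetry assume that $x_n\to0$. Each of the numbers $p_{s,t}x_n^{-s}y_n^{-t}$ is at most one, so
\[
p_{1,0}\le x_n,\qquad p_{1,1}\le x_ny_n,\qquad p_{1,-1}\,y_n\le x_n,\qquad p_{0,1}\le y_n.
\]
The first two inequalities give $p_{1,0}=p_{1,1}=0$. Then $p_{1,-1}>0$ by (N1), so the third gives $y_n\to0$, and the fourth gives $p_{0,1}=0$. Moreover, every move is decreasing, since after an increasing move all moves would be increasing.

Now the graph of $C$ is infinite and connected, and its degrees are at most two. It is therefore a one-way or a two-way infinite path. A two-way path would give two staircases that traverse the same edge in opposite directions, and these cannot both be decreasing. So $C$ is a staircase.
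\end{proof}

\section{Constraints on the invariant measure and the walk}\label{sec:constraints}

Assumptions 1--3 are in force throughout this section. We begin with two standard uniqueness facts. The first is proved with Landau's kernel from the Weierstrass approximation theorem.

\begin{lemma}\label{lem:moments}
Let $c:\Gamma\to\mathbb R$ satisfy $\sum_\Gamma|c|<\infty$.
\begin{itemize}
\item[(a)] If $\sum_\Gamma c\,\rho^i=0$ for all $i\ge0$, then $c$ sums to zero on every vertical line. The same holds for $\sigma^j$ and horizontal lines.
\item[(b)] If $\sum_\Gamma c\,\rho^i\sigma^j=0$ for all $i,j\ge0$, then $c=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $a\in(0,1)$, linearity and dominated convergence give
\[
0=\sum_\Gamma c\,\bigl(1-(\rho-a)^2\bigr)^n\longrightarrow\sum_{\Gamma\cap\{\rho=a\}}c\qquad(n\to\infty).
\]
(b) Applying (a) to $c\,\sigma^j$ gives $\sum_{\Gamma\cap\{\rho=a\}}c\,\sigma^j=0$ for all $j$. Now apply (a) in the variable $\sigma$ to the restriction of $c$ to the line $\rho=a$.
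\end{proof}

\begin{lemma}\label{lem:unique}
Let $\nu:S\to\mathbb R$ be absolutely summable. If $\nu$ vanishes on a non-empty set $F$ and is balanced outside $F$, then $\nu=0$.
\end{lemma}

\begin{proof}
We have $|\nu|\le|\nu|P$ at every state: trivially on $F$, and by balance elsewhere. The two sides have the same finite total mass, so $|\nu|=|\nu|P$. Thus $\nu$ vanishes at every state from which $F$ can be reached, and by irreducibility this is every state.
\end{proof}

\subsection{Constraints on the terms}

\begin{theorem}\label{thm:curve}
Under Assumptions 1--3, $\Gamma\subset Q^+\cap U$. Moreover, for every $a\in(0,1)$,
\begin{equation}\label{eq:lines}
\sum_{\Gamma\cap\{\rho=a\}}\alpha H=0
\qquad\text{and}\qquad
\sum_{\Gamma\cap\{\sigma=a\}}\alpha V=0.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:L}, Assumption 3 states that for all $i,j\ge0$
\[
\sum_\Gamma\alpha Q\,\rho^i\sigma^j=0,\qquad
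\sum_\Gamma\alpha H\,\rho^i=0,\qquad
\sum_\Gamma\alpha V\,\sigma^j=0.
\]
The polynomials are bounded on $U$ and $\sum_\Gamma|\alpha|<\infty$, so Lemma~\ref{lem:moments} applies. Part (b) gives $\alpha Q=0$ on $\Gamma$, and part (a) gives \eqref{eq:lines}.
\end{proof}

\subsection{Structure of $\Gamma$}

\begin{theorem}\label{thm:coupled}
Under Assumptions 1--3, $\Gamma$ is pairwise-coupled.
\end{theorem}

\begin{proof}
For a class $C$ of $\Gamma$ let $m_C(i,j)=\sum_C\alpha\rho^i\sigma^j$, which is absolutely summable over $S$ by \eqref{eq:abs}. On any horizontal or vertical line, $C$ contains either all or none of the points of $\Gamma$. By \eqref{eq:L} and Theorem~\ref{thm:curve}, $m_C$ is therefore balanced outside the origin.

If $C$ and $C'$ were different classes, some non-trivial linear combination of $m_C$ and $m_{C'}$ would vanish at the origin. By Lemma~\ref{lem:unique} it would vanish everywhere, contrary to Lemma~\ref{lem:moments}(b).
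\end{proof}

\subsection{Constraints on the walk}

\begin{theorem}\label{thm:walk}
Under Assumptions 1--3, $p_{1,0}=p_{1,1}=p_{0,1}=0$, and $\Gamma$ is a staircase that decreases to the origin. In particular, the origin is its only accumulation point.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:curve} and~\ref{thm:coupled}, Lemma~\ref{lem:stair} applies to $\Gamma$.
\end{proof}

\subsection{Constraints on the coefficients}

\begin{theorem}\label{thm:sign}
Under Assumptions 1--3, infinitely many of the coefficients $\alpha(\rho,\sigma)$ are negative.
\end{theorem}

\begin{proof}
The walk can leave the origin and $p_{1,1}=0$, so $h_1>0$ or $v_1>0$. By symmetry assume that $h_1>0$. Since $H(0,0)=h_1$, Theorem~\ref{thm:walk} shows that $H>0$ at all but finitely many points of $\Gamma$. Hence there are infinitely many vertical lines that meet $\Gamma$, and meet it only in points where $H>0$. By \eqref{eq:lines}, each of them carries a negative coefficient.
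\end{proof}

\section{Examples and an extension}\label{sec:examples}

\subsection{A walk that satisfies the assumptions}

Take $p_{1,-1}=p_{-1,1}=h_0=v_1=\frac14$, $p_{-1,-1}=h_{-1}=v_{-1}=\frac12$ and $h_1=v_0=0$. This walk is irreducible. In the coordinates $X=1/x$, $Y=1/y$ the curve is the non-degenerate conic $X^2+Y^2+2=4XY$, so the walk is non-singular. On the curve,
\[
4H=x^2(X-Y+2),\qquad 4V=y^2X(4Y-X-1).
\]
The recursion $r_{n+1}=4r_n-r_{n-1}$ generates $3,11,41,153,\dots$ and the staircase
\[
(X,Y)=(11,3),\ (11,41),\ (153,41),\ \dots
\]
Here $V$ vanishes only at the first point, and $H$ vanishes nowhere. So \eqref{eq:lines} has a solution with non-zero coefficients, unique up to a factor. The ratios of consecutive coefficients tend alternately to $2-\sqrt3$ and $-1$. Thus \eqref{eq:abs} holds, and Assumptions 1--3 are satisfied.

\subsection{The $2\times2$ switch}

The invariant measure of the switch is a sum of \emph{two} pairwise-coupled series~\cite{BvH}. This does not conflict with Theorem~\ref{thm:coupled}, because the switch, although it is the example given in~\cite{CBG13}, does not satisfy \eqref{eq:abs}.

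To see this, recall that the switch has $p_{1,0}=p_{1,1}=p_{0,1}=0$ and $h_s=p_{s,0}+p_{s,-1}$, $v_t=p_{0,t}+p_{-1,t}$. Writing $Q=A(x)y^2+B(x)y+p_{-1,1}x^2$, we get $H=A(x)(1+y)+B(x)$. If $(\rho,\sigma)$ and $(\rho,\sigma')$ are distinct points of $Q^+$, then $B(\rho)=-A(\rho)(\sigma+\sigma')$, so $H(\rho,\sigma)=A(\rho)(1-\sigma')$. The same computation applies to $V$. Hence \eqref{eq:lines} makes $|\alpha|/((1-\rho)(1-\sigma))$ constant along a staircase, and the sum in \eqref{eq:abs} diverges.

\subsection{Series that converge away from the origin}

In general, the compensation approach represents the invariant measure only away from the origin~\cite{AWZ}. The proof adapts to this situation.

\begin{theorem}\label{thm:ext}
Let the walk be irreducible and non-singular, with a finite positive invariant measure $m$, and let $N\in\mathbb N_0$. Suppose that \eqref{eq:m} holds for $i+j\ge N$, with $\Gamma\subset U$ infinite, all coefficients non-zero, and
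\[
\sum_{i+j\ge N}\ \sum_\Gamma|\alpha|\rho^i\sigma^j<\infty.
\]
Then $\Gamma\subset Q^+$ is a union of at most $N+1$ staircases that decrease to the origin, $p_{1,0}=p_{1,1}=p_{0,1}=0$, and infinitely many coefficients are negative.
\end{theorem}

\begin{proof}
The functions $\alpha\rho^N$ and $\alpha\sigma^N$ are absolutely summable on $\Gamma$. The balance equations at states with first coordinate larger than $N$, or second coordinate larger than $N$, involve only states where \eqref{eq:m} holds. Applying Lemma~\ref{lem:moments} to $\alpha Q\rho^N$, $\alpha H\rho^N$ and $\alpha V\sigma^N$ gives $\Gamma\subset Q^+$ and \eqref{eq:lines}.

Suppose that a class $C$ is finite. Then $m_C$ is defined on all of $S$, absolutely summable, and balanced outside the origin. Lemma~\ref{lem:unique} gives $m_C=\lambda m$ with $\lambda=m_C(0,0)/m(0,0)$. Lemma~\ref{lem:moments}(b), applied to $(\mathbf 1_C-\lambda)\alpha\rho^N$, shows that $\mathbf 1_C$ is constant on $\Gamma$, which is false. So every class is infinite, and Lemma~\ref{lem:stair} applies to each of them.

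In particular $p_{1,1}=0$, so no transition increases $i+j$ by more than one. For a class $C$, define $m_C$ by its series where $i+j\ge N$ and by zero elsewhere. It is then balanced where $i+j>N$. If there were $N+2$ classes, a non-trivial combination of their functions $m_C$ would vanish at the $N+1$ states with $i+j=N$. By Lemma~\ref{lem:unique} with $F=\{i+j\le N\}$ it would vanish everywhere. This contradicts Lemma~\ref{lem:moments}(b), applied to its coefficients multiplied by $\rho^N$. So there are at most $N+1$ classes, and the proof of Theorem~\ref{thm:sign} applies unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For irreducible non-singular walks and series satisfying \eqref{eq:abs}, the four necessary conditions of~\cite{CBG13} follow from two standard uniqueness facts and inequality \eqref{eq:drift}. The uniqueness facts place the terms on the curve and connect them. The inequality drives them to the origin, which excludes the three transitions and forces negative coefficients. Singular walks and terms with $\rho\sigma=0$ lie outside the assumptions of~\cite{CBG13} and are not treated here.

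\end{document}
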